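# The price of manipulating an inspection

Claude

*Autonomous unpublished manuscript*

A false expert can pass any test that accepts true experts, rejects in finite time, and uses only the predictions actually made. We ask how much he must know in order to do so. Knowledge is measured by the length of his program, with the test and a list of candidate processes supplied for free. For $N$ mutually singular computable processes, passing on all of them takes $\log_2 N$ bits, up to an additive constant that depends only on the error probabilities. This amount suffices against every computable test and is necessary against some. It is also what a true expert needs to name the true process. When the first outcome identifies the process, a stronger bound holds: for one computable test and one process, every $k$-bit program passes with probability $O(2^k/N)$, even if its author knows the truth. For an arbitrary computable list, we determine, up to the type I error, the passing probability that an algorithm can guarantee against computable tests. It is one minus the probability with which arbitrarily many processes on the list can be told apart.

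**Keywords.** Expert testing, computability, Kolmogorov complexity, zero-sum games.

**JEL classification.** C44, D81, D83.

## 1. Introduction

A client who buys forecasts is paying for knowledge, and she tests the forecaster to find out whether he has any. The literature on expert testing suggests that this cannot be done. Calibration tests can be passed without any information about the data (Foster and Vohra 1998). So can every test that accepts true experts, rejects in finite time, and uses only the predictions made along the realized history (Sandroni 2003, Olszewski and Sandroni 2008, Shmaya 2008).

Hu and Shmaya (2013) show that the strategies behind this conclusion may be out of reach. They call a test *expressible* if an algorithm can administer it. They construct an expressible test that no algorithm manipulates, and show that access to the halting problem is enough to manipulate any such test. A false expert therefore needs knowledge of some kind. Their results do not say how it compares with the knowledge of a true expert, and this is the comparison that matters to the client. A test is weak evidence of expertise if faking takes much less knowledge than the real thing.

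This paper makes the comparison. We fix a *paradigm*, which is a computable list of candidate processes, and we measure a strategy by the length of its shortest program. The program may consult the paradigm and the test for free, may randomize, and may run for as long as it likes. If the paradigm has $N$ members, a true expert needs $\log N$ bits to name the right one. (Throughout, $\log$ is to base 2.)

Our first result is that, when the members are mutually singular, a false expert needs the same number of bits, up to an additive constant. Against every expressible test, some program of $\log N+O(1)$ bits passes on every member with almost the probability promised to a true expert. Against a suitable test, a $k$-bit program guarantees only a probability of order $2^k/N$. A short program thus does no better, up to a constant factor, than guessing the true process. Manipulation replaces $\log N$ bits about the world with $\log N$ bits about the test, and these cannot be computed from the text of the contract.

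In that result, the process on which a program fails depends on the program. Our second result removes this dependence when the first outcome identifies the process. There is then a single process on which *all* short programs fail, including those written by someone who knows the truth. Two propositions complement these theorems. In the setting of the second result, being told all but a large constant number of bits of the truth does not lower the price. In the setting of the first, a time limit known to the client raises the price from $\log N$ to at least a constant multiple of $N$.

Our third result covers every paradigm, finite or infinite, however much its members overlap. Let $\omega$ be the supremum of the probabilities with which arbitrarily many members can be told apart. Against expressible tests with type I error $\epsilon$, the passing probability that an algorithm can guarantee lies between $(1-\epsilon)(1-\omega)$ and $1-\omega$. The classical manipulability theorem survives the restriction to algorithms exactly when $\omega=0$. The nonmanipulability theorem of Hu and Shmaya is an instance of the case $\omega=1$.

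Two qualifications apply. As elsewhere in this literature, the lower bounds concern the worst process in the paradigm. Also, unless the expert faces a time limit, our tests may wait a very long time before they reject.

Fortnow and Vohra (2009) and Chung et al. (2013) study the running time of false experts rather than the information they need. Al-Najjar et al. (2010) and Pomatto (2021) obtain nonmanipulability from tests that must accept the truth only inside a paradigm. Our tests accept the truth for every process.

The closest quantitative results come from algorithmic information theory. Sharpening an observation of Dawid (1985), Legg (2006) shows that a predictor that eventually learns every sequence of complexity at most $n$ needs between $n-O(1)$ and $n+O(\log n)$ bits. No test is involved there. Shen (1983) and Vereshchagin and Vitányi (2004) show that some $n$-bit strings are atypical for every distribution of complexity below $n-O(\log n)$; see Vereshchagin and Shen (2016) and Vovk (2026) for later work. Those bounds concern a model that itself has a short description. A short randomizing program can announce very complex models, and randomization is what makes manipulation possible. Our second result covers such programs and has no logarithmic loss.

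## 2. Tests and forecasting strategies

We use the model of Hu and Shmaya (2013), in which probabilities are rational. For a countable set $Z$, let $\Delta(Z)$ be the set of finitely supported distributions on $Z$ with rational values.

In each period $n=0,1,\dots$, the expert announces a prediction $p_n\in\Delta(S)$, and then an outcome $s_n$ in a finite set $S$ is observed. A *partial history* is a sequence $(p_0,s_0,\dots,p_{n-1},s_{n-1})$. A *strategy* $f$ assigns to each partial history a lottery in $\Delta(\Delta(S))$ over the next prediction. A *test* is a set $T$ of partial histories. The expert fails if play ever reaches $T$ and passes otherwise.

A *process* $P$ assigns to each finite sequence of outcomes a distribution in $\Delta(S)$ for the next one. We also write $P$ for the induced probability measure, and $f_P$ for the strategy that reports these distributions truthfully.

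For $x\in S^n$, let $R(T,f,x)$ be the probability that $f$ fails within $n$ periods when the outcomes are $x$. Put
$$
R_n(T,f,P)=\sum_{x\in S^n}P(x)R(T,f,x),\qquad R(T,f,P)=\sup_n R_n(T,f,P).
$$
The test has *level* $\epsilon$ if $R(T,f_P,P)\le\epsilon$ for every process $P$. It is *expressible* if it is a decidable set. If $T$ is expressible and $f$ and $P$ are computable, then $R(T,f,x)$ and $R_n(T,f,P)$ can be computed exactly. The parameters $\epsilon,\delta,\theta$ below are rationals in $(0,1)$.

**Example 1 (Likelihood test).** Given a process $P$, a horizon $n$, and $\eta>0$, let $T(P,n,\eta)$ consist of the partial histories of length $n$ with
$$
\prod_{k<n}p_k[s_k]<\eta\,P(s_0,\dots,s_{n-1}).
$$
If the truth is $Q$, the true expert fails on $\{x\in S^n:Q(x)<\eta P(x)\}$. This set has $Q$-probability at most $\eta$, so the test has level $\eta$. ♢

**Example 2 (Lottery over theories).** Take finitely many computable processes $Q_j$ and rational probabilities $\lambda_j$. The expert can draw $j$ once and then follow $f_{Q_j}$. This is a computable strategy in the sense above: after each partial history, condition the distribution of $j$ on the predictions made so far. The average $\sum_j\lambda_jQ_j$ is likewise a computable process. In both constructions we use the uniform prediction after events of probability zero. The failure probability is linear in the lottery and linear in the process. ♢

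## 3. The price of manipulation

### 3.1 *Preliminaries on program size*

A *program* is a binary string $\pi$. Fix a universal prefix machine $U$ (Li and Vitányi 2008). It takes $\pi$ and an auxiliary input $a$, and if it halts, it outputs the code of an algorithm. For each $a$, no halting program is a proper initial segment of another. This gives Kraft's inequality,
$$
\sum_{\pi:\ U(\pi,a)\text{ halts}}2^{-|\pi|}\le1. \tag{1}
$$
For a computable function $f$, let $K(f\mid a)$ be the length of the shortest $\pi$ such that $U(\pi,a)$ computes $f$. Universality means that $U$ simulates any other prefix machine at the cost of a fixed number of extra bits. In particular, an integer in $\{0,\dots,M-1\}$ can be specified with $\log M+O(1)$ bits if $M$ is computed from $a$ by a fixed algorithm.

We also use Kleene's recursion theorem (Odifreddi 1989): for every total computable function $h$, there is a code $e$ such that $e$ and $h(e)$ compute the same function.

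### 3.2 *Paradigms*

A *paradigm* $\Theta$ is a nonempty finite or infinite list of processes computed by a single algorithm. It comes with a code $y$ that specifies $S$, the length of the list, and the algorithm. An expressible test comes with the code $e$ of an algorithm that decides it. The expert receives both codes for free, and we write
$$
K(f)=K(f\mid e,y).
$$

**Definition 1.** A strategy $f$ *$\beta$-manipulates $T$ on $\Theta$* if $R(T,f,P)\le\beta$ for all $P\in\Theta$. The *price of manipulation* $\Pi(\Theta,\epsilon,\delta)$ is the supremum, over expressible tests $T$ of level $\epsilon$, of the least $K(f)$ among computable strategies that $(\epsilon+\delta)$-manipulate $T$ on $\Theta$. The least value is infinite if there is no such strategy.

**Definition 2.** Members $P_1,\dots,P_N$ of $\Theta$ are *$\theta$-separated at horizon $n$* if there are disjoint sets $A_1,\dots,A_N\subseteq S^n$ with $P_i(A_i)>\theta$ for every $i$. Let $N(\theta)$ be the supremum of the sizes of such families over all horizons. Put
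$$
\omega(\Theta)=\sup\{\theta:N(\theta)=\infty\},\qquad\sup\varnothing=0.
$$

**Example 3 (Coins).** Independent tosses of coins with different biases are mutually singular processes. Hence the paradigm of all coins with rational bias has $\omega=1$.

Now suppose that, with a known rational probability $u$, the whole sequence comes from a coin of unknown rational bias, and otherwise it comes from a fair coin. Then $\omega=u$. Indeed, the biases can be told apart with probability close to $u$, while one of any $N$ disjoint events has probability at most $1/N$ under the fair coin.

Finally, let $P_j$ toss a fair coin except in period $j$, when the outcome is heads. Each $P_j$ is at most twice the fair-coin measure. This infinite paradigm therefore has $N(\theta)\le2/\theta$ and $\omega=0$. ♢

## 4. Results

We first determine the price of manipulation for finitely many distinguishable hypotheses.

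**Theorem 1.** *For all $\epsilon,\delta$ there is a constant $c$ such that the following statements hold for every finite $S$ and every paradigm $\Theta$ with $N$ members.*

*(a) Every expressible test of level $\epsilon$ is $(\epsilon+\delta)$-manipulated on $\Theta$ by a computable strategy $f$ with $K(f)\le\log N+c$.*

*(b) If the members are mutually singular, there is an expressible test of level $\epsilon$ such that every computable strategy $f$ passes, on some member, with probability at most*
$$
\frac{2^{K(f)+1}}{\epsilon N}.
$$

*In particular, if the members are mutually singular and $\epsilon+\delta<1$, then $|\Pi(\Theta,\epsilon,\delta)-\log N|\le c$.*

Part (a) cannot be obtained by solving the minimax problem, because its payoffs are not computable: a strategy that has survived so far may still be rejected later. Writing down a solution does not help either, since a single prior over $N$ hypotheses can take on the order of $N$ bits.

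*Sketch of the proof.* For (a), the expert keeps a lottery over priors and searches for evidence that it fails too often on some member. Each time he finds such evidence, he revises the lottery. A regret bound shows that there are only $O(N)$ revisions. He cannot tell which revision is the last, so he must be told their number, and this takes $\log N+O(1)$ bits. For (b), the test gives each program a share of the type I error according to (1). It spends that share on a hypothesis that the program neglects. □

Theorem 1 concerns an expert who uses one program whatever the truth is. The next theorem allows the program to depend on the truth in any way. Call $\Theta=(P_1,\dots,P_N)$ *one-shot* if $S=\{1,\dots,N\}$ and the first outcome under $P_i$ is $i$ with probability one.

**Theorem 2.** *Let $\Theta$ be a one-shot paradigm with $N$ members. For every $\epsilon$ there are an expressible test of level $\epsilon$ and a member $P^*$ such that every computable strategy $f$ passes on $P^*$ with probability at most*
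$$
\frac{208\cdot2^{K(f)}}{\epsilon N}.
$$

An expert who is told $k$ binary digits of the true index and guesses the others passes with probability of order $2^k/N$. On $P^*$, no other use of $k$ bits does better by more than a constant factor.

*Sketch of the proof.* The test names a sequence of target outcomes. It moves to a new target whenever it finds too much weight on programs that survive the current one. Rejecting a prediction $w$ at a target $i$ uses $w[i]$ of the type I error available for $w$. The danger is that a program discovered later concentrates on predictions whose error budget is already spent. The test therefore releases each budget in small installments. A potential function shows that the targets stop changing before the installments run out. □

One might expect partial knowledge of the truth to reduce the price of faking the rest. It need not. Divide the outcomes of a one-shot paradigm into commonly known cells of $m$ consecutive outcomes, where $m$ divides $N$. Tell the expert the true cell for free. A *plan* $F$ is a computable assignment of a strategy to each cell.

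**Proposition 1.** *In this setting, there is an expressible test of level $\epsilon$ such that every plan $F$ passes, on some member, with probability at most*
$$
\frac2\epsilon\max\Big\{\frac1m,\ \frac{2^{K(F)}}N\Big\}.
$$

Thus, once $m$ is a large constant, an expert who wants to pass with high probability still needs $\log N-O(1)$ bits.

The short program of Theorem 1(a) also relies on unlimited running time. Under a time limit, the factor $2^k$ falls to $k+1$, and the test needs no delay.

**Proposition 2.** *Suppose that $N$ members of $\Theta$ are $\theta$-separated at horizon $n$, and let $k,t\in\mathbb N$. There is an expressible test of level $\epsilon$ that gives its verdict after $n$ periods and has the following property. If $f$ has a program of at most $k$ bits that computes each of its first $n$ lotteries within $t$ steps, counting the run of $U$, then $f$ passes on some member with probability less than*
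$$
1-\theta+\frac{2(k+1)}{\epsilon N}.
$$

We now drop all restrictions on the paradigm.

**Theorem 3.** *For all $\epsilon,\delta,\theta$ there is a constant $C$ such that the following statements hold for every paradigm $\Theta$.*

*(a) Suppose $N(\theta)<\infty$. For every expressible test of level $\epsilon$, some computable strategy $f$ with $K(f)\le C\log(2N(\theta))$ passes on every member with probability at least $(1-\epsilon)(1-\theta)-\delta$.*

*(b) For every positive integer $N\le N(\theta)$, there is an expressible test of level $\epsilon$ such that every computable strategy $f$ passes on some member with probability less than $1-\theta+2^{K(f)}/(\epsilon N)$.*

We do not know the best constant $C$. The theorem does determine what algorithms of unrestricted length can achieve. Let
$$
v_\epsilon(\Theta)=\inf_T\ \sup_f\ \inf_{P\in\Theta}\big(1-R(T,f,P)\big),
$$
where $T$ ranges over expressible tests of level $\epsilon$ and $f$ over computable strategies.

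**Corollary 1.** *For every paradigm $\Theta$,*
$$
(1-\epsilon)(1-\omega(\Theta))\le v_\epsilon(\Theta)\le1-\omega(\Theta).
$$
*Hence $\omega(\Theta)=0$ if and only if, for all $\epsilon$ and $\delta$, every expressible test of level $\epsilon$ is $(\epsilon+\delta)$-manipulated on $\Theta$ by a computable strategy.*

*Sketch of the proof of Theorem 3(a).* A greedy search finds a process $\mu$, a multiple of which dominates every member outside an event of probability about $\theta$. It then suffices to pass on all realizations outside a set of very small $\mu$-measure. The expert again revises his strategy each time he discovers a failure. There is no longer a finite grid of priors, so we bound the number of revisions by relative entropy. □

## 5. Proofs

The following lemma lets a test refer to its own code. The delay in its proof is a device of Hu and Shmaya (2013).

**Lemma 1.** *Let $T^e$, $e\in\mathbb N$, be sets of partial histories that are computably enumerable uniformly in $e$. There is an expressible test $T$, with a code $e$, that rejects the same infinite histories as $T^e$. If the sets are uniformly decidable, we may take $T=T^e$.*

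*Proof.* Put a partial history of length $n$ in $\tilde T^e$ if one of its initial segments is enumerated into $T^e$ within $n$ steps. Then $\tilde T^e$ rejects the same infinite histories as $T^e$. It is decided by an algorithm whose code $h(e)$ is computable from $e$. Apply the recursion theorem to $h$. In the decidable case, use $\tilde T^e=T^e$. □

### 5.1 *Proof of Theorem 1*

The upper bound uses multiplicative weights (Freund and Schapire 1999). Identifying the end of an enumeration by a count goes back to Barzdin (1968).

**Lemma 2.** *Let $D$ be a positive integer with $D\delta^2/4>1+\ln(D+1)$. There is an algorithm that, given an expressible test of level $\epsilon$ and a paradigm with $N$ members, outputs strategies $f_0,\dots,f_L$ with $L<DN$ and then runs forever. The strategy $f_L$ $(\epsilon+\delta)$-manipulates the test on the paradigm.*

*Proof.* Put $M=DN$ and $\eta=\delta/2$. Let $G$ be the set of distributions on $\{1,\dots,N\}$ whose values are multiples of $1/M$. Then
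$$
\ln|G|\le\ln\binom{M+N}{N}\le N\big(1+\ln(D+1)\big)<M\delta^2/4. \tag{2}
$$
For $w\in G$, let $P_w=\sum_iw[i]P_i$ and $u_0(w)=1$.

At stage $\ell$, output the lottery $f_\ell$ that draws the theory $P_w$ with probability proportional to $u_\ell(w)$. Then search for $i$ and $n$ with $R_n(T,f_\ell,P_i)>\epsilon+\delta$. If there are none, $f_\ell$ is the last output and has the required property. If the search succeeds, set
$$
i_\ell=i,\qquad r_\ell(w)=R_n(T,f_{P_w},P_i),\qquad u_{\ell+1}(w)=u_\ell(w)\big(1-\eta r_\ell(w)\big).
$$

Suppose that $M$ searches succeed. Each update multiplies the total weight by less than $1-\eta(\epsilon+\delta)$, so
$$
\ln\sum_wu_M(w)\le\ln|G|-\eta(\epsilon+\delta)M.
$$
Let $w^*\in G$ be the empirical distribution of $i_0,\dots,i_{M-1}$. Since the test has level $\epsilon$,
$$
\sum_{\ell<M}r_\ell(w^*)\le\sum_{\ell<M}R(T,f_{P_{w^*}},P_{i_\ell})=M\,R(T,f_{P_{w^*}},P_{w^*})\le\epsilon M.
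$$
For $r\in[0,1]$ and $\eta\le1/2$, we have $\ln(1-\eta r)\ge-(\eta+\eta^2)r$. Hence $\ln u_M(w^*)\ge-(\eta+\eta^2)\epsilon M$. Comparing the two bounds gives
$$
\ln|G|\ge(\eta\delta-\eta^2\epsilon)M\ge M\delta^2/4,
$$
which contradicts (2). □

**Notation.** For a strategy $f$ and $x=(s_0,\dots,s_{n-1})$, let $\mu_f(x)$ be the expectation of $\prod_{k<n}p_k[s_k]$ when $f$ generates the predictions along $x$. This is the probability of $x$ when each outcome is drawn from the announced prediction. Thus $\mu_f$ is a distribution on $S^n$, and it is computed from finitely many values of $f$.

If $P(x)>0$, Markov's inequality shows that $f$ passes $T(P,n,\eta)$ along $x$ with probability at most $\mu_f(x)/(\eta P(x))$. Therefore, for every $A\subseteq S^n$,
$$
1-R\big(T(P,n,\eta),f,P\big)\le1-P(A)+\mu_f(A)/\eta. \tag{3}
$$
The next lemma is a quantitative form of the diagonal argument of Dawid (1985) and Hu and Shmaya (2013, Lemma 1).

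**Lemma 3.** *Let $P_1,\dots,P_N\in\Theta$ be $\theta$-separated by $A_1,\dots,A_N\subseteq S^n$, and let $\eta>0$ be rational. There are tests $T^e$ of level $\eta$, enumerable uniformly in $e$ and these data, such that every computable $f$ passes $T^e$ on some $P_i$ with probability less than*
$$
1-\theta+\frac{2^{K(f\mid e,y)}}{\eta N}.
$$

*Proof.* Run all programs in parallel with auxiliary input $(e,y)$. When $\pi$ halts, try to compute the distribution $\mu_f$ on $S^n$ for the algorithm $f$ that it outputs. If this computation finishes, take the least $i$ with $\mu_f(A_i)\le1/N$ and add $T(P_i,n,\eta2^{-|\pi|})$ to $T^e$.

By (1) and Example 1, $T^e$ has level $\eta$. For a computable strategy $f$, apply (3) to the test added for its shortest program, with $A=A_i$. □

*Proof of Theorem 1.* For (a), the program consists of a fixed part, which depends only on $\epsilon$ and $\delta$, followed by the number $L$ of Lemma 2 written with $\lceil\log(DN)\rceil$ bits. It runs the algorithm of that lemma until $f_L$ appears.

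For (b), the case $N=1$ is trivial, so let $N\ge2$. Mutually singular measures are concentrated on disjoint Borel sets. Approximate these sets, in the measure $\sum_iP_i$, by events that depend on finitely many outcomes, and remove the overlaps. This shows that the members are $(1-1/N)$-separated at some horizon. Lemmas 3 and 1 give an expressible test of level $\epsilon$ with the bound
$$
\frac1N+\frac{2^{K(f)}}{\epsilon N}\le\frac{2^{K(f)+1}}{\epsilon N}.
$$
A strategy that $(\epsilon+\delta)$-manipulates this test must have $K(f)\ge\log N+\log(\epsilon(1-\epsilon-\delta)/2)$. Enlarging $c$ gives the last statement. □

### 5.2 *Proof of Theorem 2*

Put $\alpha=52/N$ and $L=\lfloor\epsilon/\alpha\rfloor$. If $L=0$, the bound in the theorem exceeds one. So assume $L\ge1$, which implies $L\ge\epsilon N/104$.

We keep an account for each possible first prediction $w\in\Delta(S)$. Suppose that its balance is $z\ge\alpha$ and the target is $i$. We say that $w$ is *spared* if $w[i]>z/2$. The *debit* $d_i$ is $0$ if $w$ is spared and $w[i]$ otherwise. The new balance is $z-d_i+\alpha$, which is again at least $\alpha$. Define
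$$
\Psi_w(z)=\sum_{j\in S}\frac{w[j]^2}{w[j]+z}\in[0,1].
$$

**Lemma 4.** *For every $w$ and every $z\ge\alpha$,*
$$
\frac1N\sum_{i\in S}\Big(\mathbf 1\{w[i]>z/2\}+\Psi_w(z-d_i+\alpha)\Big)\le\Psi_w(z).
$$

*Proof.* Let
$$
g(z)=-\Psi_w'(z)=\sum_j\Big(\frac{w[j]}{w[j]+z}\Big)^2.
$$
The function $g$ is decreasing, and it satisfies $g(z/2)\le4g(z)$ and $g(2z)\ge g(z)/4$.

Each $i$ with $w[i]>z/2$ contributes more than $1/9$ to $g(z)$. So there are at most $9g(z)$ such $i$.

Since $d_i\le z/2$, the debit raises $\Psi_w$ by at most $d_i\,g(z/2)\le4w[i]g(z)$. These increases sum over $i$ to at most $4g(z)$.

Since $z-d_i+\alpha\le2z$, the credit $\alpha$ then lowers $\Psi_w$ by at least $\alpha g(2z)\ge\alpha g(z)/4$. These decreases sum over $i$ to at least $13g(z)$, which covers the other two terms. □

*Proof of Theorem 2.* Fix $e$ and run all programs in parallel with auxiliary input $(e,y)$. Whenever $\pi$ yields an algorithm that returns a lottery at the empty history, add $2^{-|\pi|}$ times this lottery to a measure on $\Delta(S)$. Let $\nu^t$ be the measure after $t$ steps, with $\nu^0=0$. Each $\nu^t$ is rational and finitely supported. By (1), these measures increase to a measure $\nu$ of mass at most one.

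We enumerate $T^e$ in at most $L$ rounds. Initially $t_1=0$, and $z_1(w)=\alpha$ for all $w$. At the start of round $r$, let
$$
\Phi_r=\sum_w\nu^{t_r}(w)\Psi_w(z_r(w)).
$$
A choice of target $i_r$ determines the decidable set $B_r$ of spared predictions and the new balances $z_{r+1}(w)$ for all $w\in\Delta(S)$. By Lemma 4, we can compute a target for which
$$
\nu^{t_r}(B_r)+\sum_w\nu^{t_r}(w)\Psi_w(z_{r+1}(w))\le\Phi_r. \tag{4}
$$
Add to $T^e$ all the one-period histories $(w,i_r)$ with $w\notin B_r$. Then wait for a time $t_{r+1}>t_r$ with $\nu^{t_{r+1}}(B_r)>2/L$. The round ends if such a time is found.

*The test has level $\epsilon$.* A true expert whose first prediction is $w$ fails with probability at most the sum of the debits to $w$. After $r\le L$ rounds, this sum is
$$
z_1(w)+r\alpha-z_{r+1}(w)\le r\alpha\le\epsilon.
$$

*Some round never ends.* Suppose that round $r$ ends, and let $a_r$ be the mass added between times $t_r$ and $t_{r+1}$. Then $\nu^{t_r}(B_r)>2/L-a_r$. Since $\Psi_w\le1$, inequality (4) gives
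$$
\Phi_{r+1}\le\Phi_r-\nu^{t_r}(B_r)+a_r<\Phi_r-2/L+2a_r.
$$
We have $\Phi_1=0$ and $\sum_ra_r\le1$. If all $L$ rounds ended, we would get $\Phi_{L+1}<0$, which is impossible.

Now take the test and its code $e$ from Lemma 1. Let $r$ be the round that never ends, so that $\nu(B_r)\le2/L$, and put $P^*=P_{i_r}$. A computable strategy $f$ passes on $P^*$ only if its first prediction lies in $B_r$. Its first lottery enters $\nu$ with weight at least $2^{-K(f)}$. Its passing probability is therefore at most
$$
2^{K(f)}\nu(B_r)\le\frac{2^{K(f)+1}}L\le\frac{208\cdot2^{K(f)}}{\epsilon N}.\qquad\square
$$

### 5.3 *Proofs of Propositions 1 and 2*

*Proof of Proposition 1.* Fix $e$. When a program $\pi$ halts with auxiliary input $(e,y)$, give it the load
$$
\lambda_\pi=\min\{1,\ 2^{-|\pi|}N/m\},
$$
and assign it to a cell $E$ whose total load so far is smallest. By (1), the loads sum to at most $N/m$, the number of cells. So the chosen cell has load at most one before the assignment, and no cell ever has load above two.

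Write $w[i\mid E]=w[i]/w[E]$, with value zero if $w[E]=0$. Try to compute the lottery over first predictions that $\pi$ prescribes for $E$. If this succeeds, choose $i\in E$ for which the expectation of $w[i\mid E]$ is at most $1/m$. Add to $T^e$ every $(w,i)$ with $w[i\mid E]<\epsilon\lambda_\pi/2$.

Conditional on any cell, a true expert fails with probability at most $\epsilon/2$ times its load. Hence $T^e$ has level $\epsilon$. By Markov's inequality, the plan computed by $\pi$ passes on $P_i$ with probability at most $2/(\epsilon\lambda_\pi m)$. Apply Lemma 1 and take $\pi$ to be a shortest program for $F$. □

*Proof of Proposition 2.* Fix $e$, and let $A_1,\dots,A_N$ be the separating sets. By bounded simulation, list the programs of length at most $k$ that meet the time limit at every history they can reach in the first $n$ periods. By (1), there are at most $2^k$ of them.

Say that $i$ is *neglected* by a listed program if its distribution $\mu_f$ satisfies $\mu_f(A_i)\le2/N$. Each program neglects at least half of the indices. Hence, for any set of listed programs, some index is neglected by at least half of them. Choosing indices greedily gives a set $I$ with $|I|\le k+1$ such that every listed program neglects some $i\in I$.

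Let $T^e=\bigcup_{i\in I}T(P_i,n,\epsilon/(k+1))$. This test has level $\epsilon$ and is decidable uniformly in $e$. The bound follows from (3) and the decidable case of Lemma 1. □

### 5.4 *Proof of Theorem 3*

The next lemma adapts the tree of averages and the entropy argument that Peng (2025) introduced for high-dimensional calibration; see also Fishelson et al. (2025). Here the leaves of the tree are revisions of a strategy rather than periods of play.

**Lemma 5.** *Let $\mu$ be a computable process, let $\gamma\in(0,1/2]$ be rational, and put*
$$
J=\lceil2/\delta\rceil,\qquad H=\lceil8/\delta^2\rceil\,\lceil\log(1/\gamma)\rceil.
$$
*There is an algorithm that, given these data and an expressible test $T$ of level $\epsilon$, outputs strategies $f_0,\dots,f_L$ with $L<J^H$ and then runs forever. For every $n$,*
$$
\mu\{x\in S^n:R(T,f_L,x)>\epsilon+\delta\}<\gamma.
$$

*Proof.* Each completed stage $\ell<J^H$ produces a process $Q_\ell$. Write $\ell$ in base $J$ as $(\ell_1,\dots,\ell_H)$, with the most significant digit first. For a string $v$ of at most $H$ digits, let $Q_v$ be the average of the $Q_\ell$ whose index begins with $v$.

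At stage $\ell$, define for $h=1,\dots,H$
$$
G_h=\begin{cases}Q_{(\ell_1,\dots,\ell_{h-1},\,\ell_h-1)}&\text{if }\ell_h>0,\\ \mu&\text{if }\ell_h=0.\end{cases}
$$
These processes involve only earlier stages. Output the uniform lottery $f_\ell$ over the theories $G_1,\dots,G_H$. Then search for $n$ such that
$$
E=\{x\in S^n:R(T,f_\ell,x)>\epsilon+\delta\}
$$
has $\mu(E)\ge\gamma$. If there is none, $f_\ell$ is as required. Otherwise put $Q_\ell=\mu(\cdot\mid E)$. This is a computable process, and
$$
Q_\ell\le\mu/\gamma,\qquad R(T,f_\ell,Q_\ell)>\epsilon+\delta. \tag{5}
$$

Suppose that all $J^H$ searches succeed. Draw $\ell$ uniformly and let $V_h=Q_{(\ell_1,\dots,\ell_h)}$ for $h=0,\dots,H$. Thus $V_H=Q_\ell$, and $V_h$ is its conditional mean given the first $h$ digits. Write $d(P,Q)=\sup_A|P(A)-Q(A)|$.

The theory $G_h$ depends only on the first $h$ digits. The failure probability is linear in the process and changes by at most $d$ when the process changes. Since the test has level $\epsilon$,
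$$
\mathbb E\,R(T,f_{G_h},Q_\ell)=\mathbb E\,R(T,f_{G_h},V_h)\le\epsilon+\mathbb E\,d(G_h,V_h).
$$
The digit $\ell_h$ is zero with probability $1/J$. For its other values, apply the triangle inequality through $V_{h-1}$. This gives
$$
\mathbb E\,d(G_h,V_h)\le1/J+2\,\mathbb E\,d(V_h,V_{h-1}).
$$

All the $V_h$ have densities with respect to $\mu$ that are bounded by $1/\gamma$ and depend on finitely many outcomes. Since $V_{h-1}$ is the conditional mean of $V_h$, relative entropy satisfies
$$
\mathbb E\,\mathrm{KL}(V_h\|V_{h-1})=\mathbb E\,\mathrm{KL}(V_h\|\mu)-\mathbb E\,\mathrm{KL}(V_{h-1}\|\mu).
$$
The sum over $h$ is at most $\ln(1/\gamma)$. By Pinsker's inequality $d^2\le\mathrm{KL}/2$ and the Cauchy–Schwarz inequality,
$$
\frac1H\sum_{h=1}^H\mathbb E\,d(V_h,V_{h-1})\le\sqrt{\frac{\ln(1/\gamma)}{2H}}\le\frac\delta4.
$$
Averaging over $h$ yields $\mathbb E\,R(T,f_\ell,Q_\ell)\le\epsilon+1/J+\delta/2\le\epsilon+\delta$. This contradicts (5). □

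*Proof of Theorem 3.* Part (b) follows from Lemmas 3 and 1. It suffices to prove (a) with $3\delta$ in place of $\delta$, and we may assume $3\delta<(1-\epsilon)(1-\theta)$. Write $N=N(\theta)$.

We first select members greedily, in the manner of Feinstein's (1954) construction of codes. Given $P_1,\dots,P_m$, with $m\ge0$, search for a member $P$ and a horizon $n$ such that
$$
B=\Big\{x\in S^n:P(x)>\frac N\delta\sum_{i\le m}P_i(x)\Big\}
$$
has $P(B)>\theta+\delta$. If the search succeeds, put $P_{m+1}=P$ and $B_{m+1}=B$. The first search succeeds, and $P_i(B_j)\le\delta/N$ whenever $i<j$.

Suppose that $N+1$ searches succeed. Regard the $B_i$ as events with a common horizon, and let $A_i=B_i\setminus\bigcup_{j>i}B_j$. These $N+1$ sets are disjoint and satisfy $P_i(A_i)>\theta$, contrary to the definition of $N(\theta)$. So exactly $M$ searches succeed, for some $1\le M\le N$.

Let $\mu$ be the average of $P_1,\dots,P_M$. Since the next search fails, every $P\in\Theta$ and every $n$ satisfy
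$$
P\{x\in S^n:P(x)>(N^2/\delta)\,\mu(x)\}\le\theta+\delta. \tag{6}
$$

Apply Lemma 5 with $\gamma=\delta^2/N^2$, and let $f=f_L$. By (6), the set $\{x\in S^n:R(T,f,x)>\epsilon+\delta\}$ has $P$-probability at most
$$
\theta+\delta+(N^2/\delta)\gamma=\theta+2\delta.
$$
Hence, for every $P\in\Theta$ and every $n$,
$$
1-R_n(T,f,P)\ge(1-\epsilon-\delta)(1-\theta-2\delta)\ge(1-\epsilon)(1-\theta)-3\delta.
$$
Letting $n\to\infty$ gives the required guarantee.

Finally, $f$ can be computed from $e$, $y$, the parameters $\epsilon,\delta,\theta$, and the integers $N$, $M$, and $L$. Since $M\le N$ and $L<J^H$, these integers take $O(\log(2N)+H\log J)$ bits. This is at most $C\log(2N)$ for a constant $C$ that depends only on the parameters. □

*Proof of Corollary 1.* Write $\omega=\omega(\Theta)$. The lower bound is trivial if $\omega=1$. Otherwise apply Theorem 3(a) with $\theta\downarrow\omega$ and $\delta\downarrow0$.

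The upper bound is trivial if $\omega=0$. Otherwise fix $\theta<\omega$. For each $j\ge1$, a search finds $2^j$ members that are $\theta$-separated. Apply Lemma 3 to them with $\eta=\epsilon/(j(j+1))$, take the union over $j$, and apply Lemma 1. The resulting expressible test has level $\epsilon$. For every computable $f$ and every $j$, there is a member on which $f$ passes with probability less than
$$
1-\theta+j(j+1)2^{K(f)-j}/\epsilon.
$$
Letting $j\to\infty$ gives $v_\epsilon(\Theta)\le1-\theta$. Now let $\theta\uparrow\omega$.

If $\omega=0$, the lower bound gives $(\epsilon+\delta)$-manipulation for every $\delta$. If $\omega>0$, the upper bound rules it out for some test whenever $\epsilon+\delta<\omega$. □
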